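\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand\cA{{\mathcal A}}
\newcommand\cF{{\mathcal F}}
\newcommand\cS{{\mathcal S}}
\newcommand\cQ{{\mathcal Q}}
\newcommand\EE{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\FF{{\mathbb F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Monotone Boolean functions with many reasons]{Identification of a monotone Boolean function\\ with exponentially many ``reasons''}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the number $f(n,k)$ of adaptive queries needed to identify a monotone Boolean function of $n$ variables with $k$ minimal true sets, when $k$ is exponential in $n$. The answer turns out to depend on the existence of finite fields. Write $k=2^{(c(q)+o(1))n}$, where $c:(1,\infty)\to(0,1)$ is an explicit increasing bijection. We show that $\big(\prod_{i\ge1}(1-q^{-i})+o(1)\big)\binom{n}{\lfloor n/2\rfloor}$ queries suffice, even in two rounds, and that the constant is best possible if and only if $q$ is a prime power. The same holds for the largest number of minimal covers of a family of $k$ sets, which refines Sperner's theorem. We also find the first two terms of $f(n,k)$ for $k=2^{n-\ell}$ with $\log^2n\ll\ell\ll n$, and show that $2^{\Omega(n)}$ reasons are necessary and sufficient to make the problem as hard as the unrestricted one, up to a constant factor.
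\end{abstract}

\maketitle

\section{Introduction}

Let $[n]=\{1,\ldots,n\}$. A monotone Boolean function of $n$ variables is described by the antichain $\cS\subseteq 2^{[n]}$ of minimal sets on which its value is 1. These sets are its ``reasons'' to be 1. To \textit{identify} the function, we choose sets $Q\subseteq[n]$ as queries, and receive the answer YES if $Q$ contains a member of $\cS$ and NO otherwise. Throughout the paper we put
\[M=\binom{n}{\lfloor n/2\rfloor}.\]
By the theorems of Korobkov \cite{Koro} and Hansel \cite{H}, the best adaptive algorithm for an arbitrary monotone function uses $M+\binom{n}{\lfloor n/2\rfloor+1}=(2+o(1))M$ queries in the worst case.

Gerbner, Imolay, Katona, D.~T.~Nagy, K.~Nagy, Patk\'os, Stadler and Z\'olomy \cite{G} studied how much can be saved if $|\cS|=k$ is known. Following them, let $f(n,k)$ be the optimal worst-case number of adaptive queries. They proved $f(n,k)=(1+o(1))(\frac n{k-1})^{k-1}$ for fixed $k\ge3$. For non-adaptive algorithms they could also handle large $k$: exactly $2^n-4$ queries are needed if $n\le k\le\binom{n-2}{\lfloor n/2\rfloor-1}+1$. Our subject is the adaptive problem for large $k$.

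A \textit{cover} of a family is a set meeting all of its members. As in \cite{G}, let $g(n,k)$ be the largest number of minimal covers of a family of $k$ subsets of $[n]$. This function governs the adaptive problem, and it was determined in \cite{G} for fixed $k$ and large $n$. Sperner's theorem gives $g(n,k)\le M$. A theorem of Miltersen, Radhakrishnan and Wegener \cite{MRW} gives $g(n,k)\le2^{n-\Omega(n/\log(k/n))}$ for $k\ge 2n$. If all members have size at most $r$, then there are at most $(2-1/r)^nn^{O(1)}$ minimal covers, by a result of Fomin, Gaspers, Lokshtanov and Saurabh \cite{FGLS}. For exponential $k$, or linear $r$, both bounds are weaker than Sperner's. In the other direction, the usual construction places complete uniform families on disjoint blocks, see \cite{CCGK}. For $k=2^{cn}$ with $c<1$, it falls short of $M$ by a power of $n$.

\subsection{Results}

We write $\log$ for the binary logarithm and $H$ for the binary entropy function. For a real number $q>1$ let
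\[
\varphi(q)=\prod_{i=1}^\infty\left(1-q^{-i}\right),\qquad
c(q)=H\left(\frac{q-1}{2q}\right)-\frac12H\left(\frac1q\right).
\]
With $\alpha=1-1/q$ we have $c(q)=\gamma(\alpha)$, where $\gamma(x)=H(x/2)-H(x)/2$. Since $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma'(x)=\frac12\log\frac{2-x}{1-x}>0$, every number in $(0,1)$ is $c(q)$ for exactly one $q$. Our main result is the following.

\begin{theorem}\label{main}
Let $q>1$ be a fixed real number and let $k=k(n)$.
\begin{enumerate}[(i)]
\item If $\log k\le(c(q)+o(1))n$, then $f(n,k)\le(\varphi(q)+o(1))M$. This is achieved by a deterministic algorithm that asks its queries in two rounds.
\item If $q$ is a prime power, $\log k\ge c(q)n+n^{2/3}$ and $k=o(M)$, then $f(n,k)\ge(\varphi(q)-o(1))M$.
\item If $q$ is not a prime power, then there is a $\delta>0$ such that $f(n,k)\le(\varphi(q)-\delta)M$ whenever $n$ is large and $\log k\le(c(q)+\delta)n$.
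\end{enumerate}
The same three inequalities hold for $g(n,k)$.
\end{theorem}

In particular, if $q$ is a prime power and $n^{2/3}\le\log k-c(q)n=o(n)$, then
\[
f(n,k)=(1+o(1))\prod_{i=1}^\infty\left(1-q^{-i}\right)\binom n{\lfloor n/2\rfloor}.
\]
The first few values, rounded to three decimals, are
\[
\begin{array}{c|cccc}
q&2&3&4&5\\ \hline
c(q)&0.311&0.459&0.549&0.610\\
\varphi(q)&0.289&0.560&0.689&0.760
\end{array}
\]
For such $k$, one round needs $2^n-4$ queries, a second round saves a factor of order $\sqrt n$, and further rounds save nothing asymptotically. We do not determine the best constant when $q$ is not a prime power.

As $q$ grows, the prime powers become dense on the relevant scale. This allows us to find even the second term of $f(n,k)$ in a whole range of $k$.

\begin{theorem}\label{top}
Let $k=2^{n-\ell}$, where $\ell=o(n)$ and $\ell/\log^2n\to\infty$. Then both $f(n,k)$ and $g(n,k)$ are equal to
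\[
\left(1-(2+o(1))\frac{\ell}{n\log(n/\ell)}\right)M.
\]
\end{theorem}

Finite fields give no lower bound below $2^{c(2)n}$. A different construction shows that the order of magnitude remains $M$ for every positive exponent.

\begin{proposition}\label{low}
Let $k=o(M)$. Then $f(n,k)=\Theta(M)$ if and only if $\log k=\Omega(n)$. The same holds for $g(n,k)$.
\end{proposition}

Our upper bounds combine Lubell's random chain argument \cite{L} with the idea behind the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}, that a short clause often forces a variable in a random order. The fact that a proportion about $\varphi(q)$ of the $s$-subsets of $\FF_q^s$ are bases was used for Tur\'an problems in the hypercube by Ellis, Ivan and Leader \cite{EIL}; see also \cite{PWW} for extremal questions about matroid bases. In our problem no algebraic or matroid structure is assumed. To prove (iii), we show that any nearly extremal family gives rise to a three-dimensional projective space of order $q$. The proof of Proposition \ref{low} estimates the size of a set by the maximum of random labels, as in probabilistic counting \cite{FM}. With negations allowed, the loss in the block construction was avoided in a different way by Lecomte and Ramakrishnan \cite{LR}.

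\medskip

\textbf{Organization and terminology.} Sections 2, 3 and 4 contain the proofs of the three parts of Theorem \ref{main}. Theorem \ref{top} and Proposition \ref{low} are proved in Section 5.

The player who asks the queries is called \textit{Questioner}, and the one who answers is the \textit{Adversary}. Given a family $\cF$, a set is \textit{free} if it contains no member of $\cF$. The maximal free sets are exactly the complements of the minimal covers. In upper bound proofs we may assume $\cF\ne\emptyset$ and $\emptyset\notin\cF$. For a free set $Y$ let
\[
B(Y)=\{z\in[n]\setminus Y:\ Y\cup\{z\}\text{ is not free}\},\qquad \beta(Y)=\frac{|B(Y)|}{n-|Y|}.
\]
The elements of $B(Y)$ are \textit{blocked}, and the other elements outside $Y$ are \textit{available}. A free set is \textit{nearly maximal} if it has at most $n^{3/4}$ available elements. We keep the notation $\alpha=1-1/q$.

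\section{The general upper bound}

We start with the standard consequence of Gainanov's algorithm \cite{Gai}.

\begin{lemma}\label{gai}
We have $f(n,k)\le g(n,k)+k(n+1)$.
\end{lemma}

\begin{proof}
Suppose that Questioner has found a proper subfamily $\cS'$ of $\cS$. She asks the maximal free sets of $\cS'$, skipping those already answered NO, until she gets a YES. This happens, since every member of $\cS\setminus\cS'$ is free for $\cS'$. By trying to delete the elements of this last query one by one, she finds a new member of $\cS$ with at most $n$ further queries. Every maximal free set of $\cS'$ that is answered NO is a maximal free set of $\cS$, so there are at most $g(n,k)$ such queries altogether.
\end{proof}

Fix a family $\cF$ and put $\varepsilon=1/\log n$. Our main tool is the following \textit{greedy process}, which starts at the empty set. At a free set $Y$, it adds one element or stops. Each available element is the one added with probability
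\[
\frac1{(n-|Y|)\big(1-(1-\varepsilon)\beta(Y)\big)},
\]
and the process stops with the remaining probability
\begin{equation}\label{stop}
\frac{\varepsilon\beta(Y)}{1-\beta(Y)+\varepsilon\beta(Y)}.
\end{equation}

Let $X$ be a free set of size $s$, let $\pi$ be an ordering of $X$, and let $X_i$ be obtained from $X$ by deleting its last $i$ elements. The probability that the process builds $X$ in the order $\pi$ is
\begin{equation}\label{path}
\frac{w(X,\pi)}{s!\binom ns},\qquad\text{where}\quad w(X,\pi)=\prod_{i=1}^s\frac1{1-(1-\varepsilon)\beta(X_i)}.
\end{equation}
Note that every factor of $w$ is at least 1.

Let $\cA$ be a non-empty family of nearly maximal free sets of size $n/2+O(n^{2/3})$. At these sets \eqref{stop} is $1-o(1)$. The process stops only once and $\binom ns\le M$, hence
\begin{equation}\label{lym}
|\cA|\cdot\EE\, w(X,\pi)\le(1+o(1))M,
\end{equation}
where $X\in\cA$ and its ordering $\pi$ are chosen uniformly at random. If all members of $\cA$ are maximal, then \eqref{stop} equals 1, and \eqref{lym} holds without the $o(1)$.

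To bound $w$ from below, we first show that large members of $\cF$ rarely matter. Given $r$, call a set $X\subseteq[n]$ \textit{ordinary} if $\big||X|-n/2\big|\le n^{2/3}$ and every $F\in\cF$ with $|F\setminus X|\le1$ has size at most $r$. In the next two lemmas, $r$ and the error terms depend only on $q$ and the assumed bound on $|\cF|$.

\begin{lemma}\label{ord}
If $\log|\cF|\le(c(q)+o(1))n$, then for some $r=(\alpha/2+o(1))n$ all but $o(M)$ subsets of $[n]$ are ordinary.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, at most $2^{n+1}e^{-2n^{1/3}}$ sets violate the condition on $|X|$. Fix $\alpha'$ with $\alpha<\alpha'<1$ and let $r=\lfloor\alpha'n/2\rfloor$. A set violating the second condition contains one of at most $n|\cF|$ sets of the form $F\setminus\{z\}$, each of size at least $r$. For $s=n/2+O(n^{2/3})$, the proportion of $s$-sets containing a given one of them is at most
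\[
\binom sr\Big/\binom nr=2^{-(\gamma(\alpha')+o(1))n}.
\]
Since $\gamma(\alpha')>c(q)$, this gives only $2^{n-\Omega(n)}$ further exceptions. Now let $\alpha'$ tend to $\alpha$ sufficiently slowly.
\end{proof}

For a free set $X$ and $z\in B(X)$, fix a set $S(X,z)\subseteq X$ with $S(X,z)\cup\{z\}\in\cF$. For $I\subseteq X$ put
\[
C(X,I)=\{z\in B(X):\ S(X,z)\cap I=\emptyset\}.
\]
Then
\begin{equation}\label{cap}
C(X,I)\subseteq B(X\setminus I),\qquad C(X,I)\cap C(X,J)=C(X,I\cup J).
\end{equation}
Let $\psi(x)=-\ln(1-x)$, so that $\sum_{i\ge1}\psi(q^{-i})=-\ln\varphi(q)$.

\begin{lemma}\label{key}
In the setting of Lemma \ref{ord}, let $\cA$ be a non-empty family of ordinary nearly maximal free sets. Choose $X\in\cA$ and its ordering uniformly at random. Then for every fixed $d$,
\[
\ln\frac M{|\cA|}\ge\sum_{i=1}^d\left(\psi(q^{-i})+\frac12\EE\big(\beta(X_i)-q^{-i}\big)^2\right)-o(1).
\]
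In particular, $|\cA|\le(\varphi(q)+o(1))M$.
\end{lemma}

\begin{proof}
Fix $i\le d$ and $X\in\cA$, and let $s=|X|$. We have $|B(X)|=n/2+o(n)$ and $|S(X,z)|\le r$ for all $z\in B(X)$. Therefore a uniformly random $i$-subset $I$ of $X$ satisfies
\begin{equation}\label{mean}
\EE|C(X,I)|\ge|B(X)|\binom{s-r}i\Big/\binom si=(q^{-i}+o(1))\frac n2.
\end{equation}
By \eqref{cap}, this implies $\EE\beta(X_i)\ge q^{-i}-o(1)$. Next, \eqref{lym} and Jensen's inequality give
\[
\ln\frac M{|\cA|}+o(1)\ge\EE\ln w(X,\pi)\ge\sum_{i=1}^d\EE\,\psi\big((1-\varepsilon)\beta(X_i)\big).
\]
As $\psi''\ge1$ on $[0,1)$, we have $\psi(x)\ge\psi(y)+\psi'(y)(x-y)+(x-y)^2/2$ there. Apply this with $x=(1-\varepsilon)\beta(X_i)$ and $y=q^{-i}$. The expectation of the linear term is at least $-o(1)$, and the first statement follows. The second follows because $d$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (i)]
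Lemmas \ref{ord} and \ref{key} give the bound on $g(n,k)$. It remains to describe the two rounds.

Take the hidden antichain $\cS$ as $\cF$. For a free set $X$, its \textit{witnesses} are its free supersets of size $|X|+1$. For a non-free set $X$, they are its non-free subsets of size $|X|-1$. If a witness of $X$ is asked, then the answer to $X$ follows by monotonicity.

Let $\cQ$ contain each subset of $[n]$ independently with probability $n^{-2/3}$. For a fixed $\cS$, let $Z$ count the sets that have more than $n^{3/4}$ witnesses, none of which is in $\cQ$. Then $\EE Z\le2^ne^{-n^{1/12}}$. Changing one of the $2^n$ random choices changes $Z$ by at most $n$. By the bounded differences inequality \cite{McD},
\[
\PP\big(Z>\EE Z+2^n/n\big)\le\exp\big(-2^{n+1}/n^4\big).
\]
There are at most $2^{nk}$ possible antichains $\cS$, and $nk=o(2^n/n^4)$ since $c(q)<1$. Also, $|\cQ|\le2^{n+1}n^{-2/3}$ with probability at least $1/2$. As $M=\Theta(2^n/\sqrt n)$, we can fix a family $\cQ$ of size $o(M)$ for which $Z=o(M)$ for every $\cS$.

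Questioner asks $\cQ$ in the first round. In the second round she asks every set whose answer does not yet follow by monotonicity, which identifies $\cS$. Apart from $o(M)$ exceptions, the sets of the second round are ordinary and have at most $n^{3/4}$ witnesses. An ordinary non-free set $X$ has at least $|X|-r=\Omega(n)$ witnesses. So these sets are free and nearly maximal, and Lemma \ref{key} bounds their number by $(\varphi(q)+o(1))M$.
\end{proof}

\section{The prime power case}

In this section $s=\lfloor n/2\rfloor$. The Adversary's strategy is that of \cite{G}: he gives away all but one member of the antichain.

\begin{lemma}\label{adv}
Suppose that $\cF$ has fewer than $k$ members, each of size at most $s$, and has $L$ maximal free sets of size $s$. Then $f(n,k)$ and $g(n,k)$ are both at least $L-k$.
\end{lemma}

\begin{proof}
We may assume that $L>k$ and, keeping only the minimal members, that $\cF$ is an antichain. If we add some of the $L$ sets to $\cF$, we obtain an antichain for which the others are still maximal free sets. Adding $k-|\cF|$ of them proves the bound on $g(n,k)$.

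Now add only $k-1-|\cF|$ of them to obtain $\cF'$. For each of the at least $L-k+1$ remaining sets $X$, the family $\cF'\cup\{X\}$ is an antichain of size $k$. It gives the same answer as $\cF'$ to every query except $X$. The Adversary answers according to $\cF'$, and Questioner cannot finish while two of these sets $X$ are unasked.
\end{proof}

\begin{lemma}\label{lin}
Let $q$ be a prime power, let $1\le r\le s$, and put
\[
p=\PP\big(\mathrm{Bin}(s,1-1/q)\ge r\big),\qquad R=q^{-s}\sum_{t=1}^r\binom nt(q-1)^t.
\]
Then $f(n,k)$ and $g(n,k)$ are both at least $(\varphi(q)-np-R/k)M-k$.
\end{lemma}

\begin{proof}
Choose $a_1,\ldots,a_n\in\FF_q^s$ independently and uniformly. Let $\cF$ consist of the supports of size at most $r$ of the non-zero vectors $\lambda\in\FF_q^n$ with $\sum_i\lambda_ia_i=0$. Each non-zero $\lambda$ satisfies this equation with probability $q^{-s}$. Thus $\EE|\cF|\le R$ and $\PP(|\cF|\ge k)\le R/k$.

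For a fixed $s$-set $X$, the vectors $a_i$ with $i\in X$ form a basis with probability $\prod_{i=1}^s(1-q^{-i})\ge\varphi(q)$. In this case $X$ is free. Given the basis, the coordinates of $a_z$ for $z\notin X$ are independent and uniform. If fewer than $r$ of them are non-zero, then $z$ is blocked. So $X$ is a maximal free set with probability at least $\varphi(q)-np$.

Let $L$ be the number of maximal free $s$-sets if $|\cF|<k$, and let $L=0$ otherwise. We have shown $\EE L\ge(\varphi(q)-np-R/k)M$, and Lemma \ref{adv} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
Apply Lemma \ref{lin} with $r=\lfloor\alpha s+n^{3/5}\rfloor$. Hoeffding's inequality gives $np=o(1)$. The largest term of $R$ is the last one, and $H(1/q)=\log q-\alpha\log(q-1)$. Hence
\[
\log R=nH(\alpha/2)+\frac{\alpha n}2\log(q-1)-\frac n2\log q+O(n^{3/5})=c(q)n+O(n^{3/5}).
\]
Therefore $R/k=o(1)$, and the statement follows.
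\end{proof}

\section{The non-prime power case}

We use the circuit axioms and the basic properties of flats of matroids, see \cite{O}. We also need the following form of the theorem of Veblen and Young \cite{VY}. Suppose that in a matroid of rank 4, every line has at least three points and any two coplanar lines have a common point. Then the points and lines form the three-dimensional projective space over a division ring. Here points, lines and planes are the flats of rank 1, 2 and 3.

\begin{proof}[Proof of Theorem \ref{main} (iii)]
By Lemma \ref{gai}, it is enough to deal with $g(n,k)$. Suppose that no suitable $\delta$ exists. Then along some sequence $n\to\infty$ there are families $\cF$ with $\log|\cF|\le(c(q)+o(1))n$ that have at least $(\varphi(q)-o(1))M$ maximal free sets. Let $\cA$ be the family of ordinary maximal free sets. By Lemmas \ref{ord} and \ref{key}, $|\cA|=(\varphi(q)+o(1))M$. We will show that $q$ is a prime power.

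\medskip

\textbf{Deleting elements from a random maximal set.}

\smallskip

Choose $X\in\cA$ and its ordering $\pi$ uniformly. For fixed $d\ge i$, Lemma \ref{key} gives
\[
\tfrac12\EE\big(\beta(X_i)-q^{-i}\big)^2\le\sum_{j>d}\psi(q^{-j})+o(1).
\]
Since $d$ is arbitrary,
\begin{equation}\label{conv}
\beta(X_i)\to q^{-i}\quad\text{in probability, for every fixed }i\ge1.
\end{equation}
Compare this with \eqref{mean}, and recall that $C(X,I)\subseteq B(X\setminus I)$. We obtain that for a uniformly random $i$-subset $I$ of $X$,
\begin{equation}\label{same}
\EE\,\big|B(X\setminus I)\setminus C(X,I)\big|=o(n).
\end{equation}
Both statements are trivially true for $i=0$, as $X$ is maximal.

Let $Y$ and $T$ be disjoint sets such that $Y\cup T$ is free and $|T|\le4$. We say that $T$ is \textit{regular over} $Y$ if for all $U,V\subseteq T$ we have
\begin{align}
\Big||B(Y\cup U)|-q^{|U|-4}\frac n2\Big|&\le\eta_nn,\label{r1}\\
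\Big|\big(B(Y\cup U)\cap B(Y\cup V)\big)\setminus B\big(Y\cup(U\cap V)\big)\Big|&\le\eta_nn.\label{r2}
\end{align}
Here $\eta_n$ is a sequence tending to 0 sufficiently slowly. Subsets of regular sets are regular. The elements in any $i$ prescribed positions among the last four of $\pi$ form a uniformly random $i$-subset of $X$. Hence \eqref{conv}, \eqref{same} and \eqref{cap} show that with probability $1-o(1)$,
\begin{equation}\label{event}
X\setminus X_4\text{ is regular over }X_4,\qquad |B(X_5)|<q^{-9/2}\frac n2\le|B(X_4)|.
\end{equation}

\medskip

\textbf{Passing to the greedy process.}

\smallskip

A pair $(X,\pi)$ has probability $1/(|\cA|\,|X|!)$ in the above experiment. By \eqref{path}, the probability that it is the complete run of the greedy process is at least $w(X,\pi)|\cA|/M$ times as large. By \eqref{conv}, this factor is at least $1-o(1)$ with probability $1-o(1)$. Consequently, with probability $1-o(1)$ the greedy process ends at a member of $\cA$ and satisfies \eqref{event}.

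The set of blocked elements only grows during the process. So if \eqref{event} holds, then $X_4$ is the first state with at least $q^{-9/2}n/2$ blocked elements. The time at which this first happens is a stopping time. By the Markov property and averaging, there is a free set $Y$ of size $n/2+o(n)$ with the following property: with probability $1-o(1)$, the process started at $Y$ adds four elements, and these form a regular set over $Y$. Fix such a $Y$.

Call a set $T\subseteq[n]\setminus Y$ \textit{independent} if $Y\cup T$ is free. The process started at $Y$ begins with the elements of any given independent $j$-set with probability at least $n^{-j}$. Therefore, for $0\le j\le4$, only $o(n^j)$ independent $j$-sets are not regular over $Y$.

\medskip

\textbf{Finding a matroid.}

\smallskip

Fix a small $\eta>0$ and then a large integer $N$. We claim that for large $n$ there is an $N$-set $E\subseteq[n]\setminus Y$ with the following properties.
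\begin{enumerate}[(a)]
\item No 5-subset of $E$ is independent.
\item Let $T\subseteq E$ be independent, $U,V\subseteq T$ and $z\in E\setminus T$. If $U\cup\{z\}$ and $V\cup\{z\}$ are dependent, then so is $(U\cap V)\cup\{z\}$.
\item For every independent $T\subseteq E$, the size of $T\cup(B(Y\cup T)\cap E)$ differs from $q^{|T|-4}N$ by at most $\eta N$.
\end{enumerate}
Indeed, choose $E$ uniformly at random. As $N$ is fixed, with probability $1-o(1)$ all its independent subsets of size at most 4 are regular. By \eqref{r1}, a regular 4-set has only $o(n)$ independent extensions by one element. By \eqref{r2}, for a regular set $T$ only $o(n)$ elements $z$ violate (b). Thus (a) and (b) hold with probability $1-o(1)$. Given that a regular $j$-set $T$ is contained in $E$, the size of $B(Y\cup T)\cap E$ is hypergeometric with mean $(q^{j-4}+o(1))(N-j)$. By Hoeffding's inequality and the union bound, (c) fails with probability $O(N^4e^{-\eta^2N})+o(1)$. This proves the claim.

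The independent subsets of $E$ are closed under taking subsets and include $\emptyset$. Let $D_1\ne D_2$ be minimal dependent subsets of $E$, and let $z\in D_1\cap D_2$. If $(D_1\cup D_2)\setminus\{z\}$ were independent, then $D_1\cap D_2$ would be dependent by (b), contradicting minimality. This is the circuit elimination axiom, so we have a matroid on $E$. The set in (c) is the closure of $T$. Hence every flat of rank $j$ has $(q^{j-4}+O(\eta))N$ elements. If $\eta$ is small, this and (a) show that the rank of the matroid is 4.

\medskip

\textbf{The matroid is a projective space.}

\smallskip

The flat of rank 0 consists of the loops. The non-loop elements of any flat are partitioned by the points it contains. Thus the number of points in a flat of rank $j$ is
\[
\frac{q^{j-4}-q^{-4}+O(\eta)}{q^{-3}-q^{-4}+O(\eta)}=\frac{q^j-1}{q-1}+O(\eta),
\]
where the implied constants depend only on $q$. Since $\eta$ can be arbitrarily small, the case $j=2$ shows that $q$ is an integer. For small $\eta$, it follows that every line has exactly $q+1\ge3$ points and every plane has exactly $q^2+q+1$ points.

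Within a plane, each point $P$ is on $(q^2+q)/q=q+1$ lines. If a line of this plane avoids $P$, then joining its $q+1$ points to $P$ gives all of these lines. So any two coplanar lines meet. By the Veblen--Young theorem, we have a projective space over a division ring. Its lines have $q+1$ points, so the ring has $q$ elements. A finite division ring is a vector space over its prime field, hence $q$ is a prime power.
\end{proof}

We remark that in bounding the number of minimal covers, the assumption on $|\cF|$ was used only in Lemma \ref{ord}. The conclusion of that lemma is immediate if all members of $\cF$ have size at most $(\alpha/2+o(1))n$, and the families in the proof of (ii) have this property. Therefore such families, however many members they have, have at most $(\varphi(q)+o(1))M$ minimal covers. Again, the constant is best possible exactly when $q$ is a prime power.

\section{The two extreme cases}

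\begin{proof}[Proof of Theorem \ref{top}]
Put $j_0=\ell/\log(n/\ell)$. Then $j_0=o(n)$, $j_0/\log n\to\infty$ and $j_0\log(n/j_0)=(1+o(1))\ell$. Also $k(n+1)=o(M/n)$, and errors of order $o(M/n)$ do not affect the statement. Fix a small $\eta>0$.

\medskip

\textbf{Upper bound.}

\smallskip

Let $|\cF|=k$ and $j=\lfloor(1-\eta)j_0\rfloor$. The number of sets obtained from a member of $\cF$ by deleting one element and adding at most $j$ elements is at most
\[
kn(en/j)^j=2^{n-(\eta+o(1))\ell}=o(M/n).
\]
Discard these sets, and also the $o(M/n)$ sets whose size differs from $n/2$ by more than $n^{2/3}$. Let $\cA$ be the family of the remaining maximal free sets, which we may assume to be non-empty. For $X\in\cA$ and $z\notin X$, the set $S(X,z)$ misses more than $j$ elements of $X$. By \eqref{cap}, $\EE\beta(X_1)\ge(2-o(1))j/n$. Now \eqref{lym}, which has no error term here, and Jensen's inequality give
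\[
|\cA|\le\frac M{\EE\,w(X,\pi)}\le\big(1-(1-\varepsilon)\EE\beta(X_1)\big)M\le\left(1-(2-2\eta-o(1))\frac{j_0}n\right)M.
\]
This bounds $g(n,k)$, and Lemma \ref{gai} gives the same bound on $f(n,k)$.

\medskip

\textbf{Lower bound.}

\smallskip

Let $s=\lfloor n/2\rfloor$. By the prime number theorem there is a prime $q=q(n)$ with $s/q=(1+2\eta+o(1))j_0$. Apply Lemma \ref{lin} with $r=s-\lceil(1+\eta)j_0\rceil$. Chernoff's inequality for $\mathrm{Bin}(s,1/q)$ gives $p\le e^{-\Omega(j_0)}$, so $np=o(1/n)$. Furthermore,
\[
R\le2^nq^{r-s}=2^{n-(1+\eta+o(1))\ell},
\]
so $R/k=o(1/n)$. Finally,
\[
\varphi(q)\ge1-\frac1{q-1}=1-(2+4\eta+o(1))\frac{j_0}n.
\]
As $\eta$ is arbitrary, the two bounds prove the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{low}]
The upper bound $O(M)$ always holds, by the theorems of Hansel and Sperner. If $\log k=o(n)$ along a subsequence, then Theorem \ref{main} (i) applies there with every $q>1$. Since $\varphi(q)\le1-1/q$, both functions are $o(M)$ along this subsequence.

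Assume now that $\log k\ge an$ for some $a>0$. Fix an integer $N\ge5$ with $H(2/N)<a$, and put $r=\lceil n/N\rceil$ and $s=\lfloor n/2\rfloor$. Partition $[n]$ into sets $V_1,\ldots,V_N$ of size at most $r$. For every $i\le N$ and every $r$-set $Q\subseteq[n]\setminus V_i$, independently choose an integer label $\lambda_i(Q)\ge r$ such that
\[
\PP(\lambda_i(Q)\ge t)=\binom tr^{-1}\qquad\text{for all integers }t\ge r.
\]
Let $\cF$ consist of all sets $P\cup Q$, where $i$ and $Q$ are as above, $P\subseteq V_i$ and $|P|+\lambda_i(Q)>s$. For large $n$ these sets have size at most $2r\le s$, and $|\cF|\le2^{(H(2/N)+o(1))n}<k$.

Call an $s$-set $X$ \textit{exact} at $i$ if the largest label $\lambda_i(Q)$ over the $r$-sets $Q\subseteq X\setminus V_i$ is $|X\setminus V_i|$. Suppose that $X$ is exact at every $i$. Then $X$ is free, since $|P|+\lambda_i(Q)\le s$ whenever $P\cup Q\subseteq X$. It is also maximal: for $z\in V_i\setminus X$, take $P=(X\cap V_i)\cup\{z\}$ and a set $Q\subseteq X\setminus V_i$ with the largest label.

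Fix $X$ and $i$, and let $t=|X\setminus V_i|\ge r$ and $b=\binom tr$. The probability that one of the $b$ relevant labels equals $t$ and all the others are smaller is
\[
b\left(\frac1b-\binom{t+1}r^{-1}\right)\left(1-\frac1b\right)^{b-1}\ge\frac r{e(t+1)}\ge\frac1{eN}.
\]
These events are independent for different $i$. So for some choice of the labels, $\cF$ has at least $(eN)^{-N}M$ maximal free sets of size $s$. Lemma \ref{adv} completes the proof.
\end{proof}

We leave open the behaviour between the prime powers. In particular, we do not know whether $f(n,\lfloor2^{an}\rfloor)/M$ tends to $\varphi(q)$ for all $a$ with $c(q)<a<c(q')$, where $q<q'$ are consecutive prime powers.

\end{document}
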